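\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bP{\mathbb{P}}
\def\bH{\mathbb{H}}
\def\bR{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[The Cartan barycenter along geometric mean flows]
{A short variational proof of the Hiai--Lim theorem on geometric mean flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hiai and Lim showed that the Cartan barycenter of a geometric mean flow of
probability measures with finite first moment is locally Lipschitz in time
and differentiable at time zero. We deduce both assertions from one quadratic
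inequality, which is an immediate consequence of the definition of the
barycenter and the exponential metric increasing property. The proof needs
neither the Karcher equation nor the Wasserstein contraction property, and
it involves no approximation of measures and no extraction of subsequences.
\end{abstract}

\maketitle

\noindent\textit{2020 Mathematics Subject Classification}. 47A64, 15B48, 53C20

\noindent\textit{Key words and phrases.} Cartan barycenter, Geometric mean
flow, Positive definite matrix, Exponential metric increasing property,
Lie--Trotter formula

\section{Introduction and main theorem}

Write $\bH_m$ for the space of $m\times m$ Hermitian matrices, with inner
product $\<H,K\>=\tr HK$ and associated norm $\|\cdot\|_2$, and write
$\bP_m\subset\bH_m$ for the positive definite cone. The geodesic distance of
the \emph{Riemannian trace metric} $\<H,K\>_A=\tr A^{-1}HA^{-1}K$ on $\bP_m$ is
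$$
d(A,B)=\|\log A^{-1/2}BA^{-1/2}\|_2 .
$$
It is preserved by the congruences $A\mapsto SAS^*$ with $S$ invertible, and
the geodesic line through $A$ and $B$ consists of the \emph{weighted geometric
means}
\begin{equation}\label{E:mean}
A\#_tB:=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2},\qquad t\in\bR.
\end{equation}
See \cite[Chapter 6]{Bha} for this background.

Denote by $\cP^1(\bP_m)$ the set of Borel probability measures $\mu$ on $\bP_m$
for which $A\mapsto d(I,A)$ is integrable. The \emph{Cartan barycenter} of such
a measure is
\begin{equation}\label{E:bar}
G(\mu):=\argmin_{Z\in\bP_m}\int_{\bP_m}\bigl[d^2(Z,A)-d^2(Y,A)\bigr]\,d\mu(A).
\end{equation}
The integral converges, since the integrand is bounded in absolute value by
$d(Z,Y)[d(Z,A)+d(Y,A)]$. Changing the reference point $Y\in\bP_m$ only adds a
constant. The minimizer exists and is unique \cite[Proposition 4.3]{St}; see
also Section~4\,(1).

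The following objects were introduced by Hiai and Lim \cite{HL2}.

\begin{definition}
Let $X\in\bP_m$ and $\mu\in\cP^1(\bP_m)$. The \emph{geometric mean flow}
$X\#_t\mu$, $t\in\bR$, is the image of $\mu$ under $A\mapsto X\#_tA$. It stays
in $\cP^1(\bP_m)$ by \eqref{E:speed} below, and its \emph{Cartan barycentric
trajectory} is
$$
\beta(t):=G(X\#_t\mu),\qquad t\in\bR.
$$
In particular, $\beta(0)=X$ and $\beta(1)=G(\mu)$.
\end{definition}

Our purpose is to give a simpler proof of their main result
\cite[Theorem 1.2]{HL2}.

\begin{theorem}[Hiai and Lim]\label{T:main}
For every $X\in\bP_m$ and $\mu\in\cP^1(\bP_m)$, the trajectory $\beta$ is
locally Lipschitz on $\bR$, and its derivative at $t=0$ exists and equals
\begin{equation}\label{E:deriv}
\beta'(0)=X^{1/2}\biggl(\int_{\bP_m}\log X^{-1/2}AX^{-1/2}\,d\mu(A)\biggr)X^{1/2}.
\end{equation}
\end{theorem}

The proof in \cite{HL2} passes through six lemmas and an auxiliary theorem.
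The flow is first shown to be locally Lipschitz for the $1$-Wasserstein distance
$d_1^W$, by approximation with finitely supported measures. Sturm's contraction
theorem $d(G(\mu),G(\nu))\le d_1^W(\mu,\nu)$ from \cite{St} transfers this to
$\beta$. The resulting a priori bounds give limit points of the difference
quotients of $\beta(t)^{-1/2}$, and these are identified by passing to the
limit in the \emph{Karcher equation} \cite[Theorem 3.1]{HL1}, that is, in the
characterization
\begin{equation}\label{E:Karcher}
Z=G(\nu)\iff\int_{\bP_m}\log Z^{-1/2}AZ^{-1/2}\,d\nu(A)=0,
\qquad\nu\in\cP^1(\bP_m).
\end{equation}

We use no property of $G$ other than its definition. In Section 2 we record
what is gained by comparing the minimizer in \eqref{E:bar} with an arbitrary
competitor. In Section 3 we choose two competitors. The midpoint of $\beta(s)$
and $\beta(t)$ gives the Lipschitz bound, and the geodesic from $X$ with the
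velocity predicted by \eqref{E:deriv} gives the derivative. The two steps are
independent of each other.

The ingredients are classical. Comparison with a midpoint is the usual way to
prove uniqueness of barycenters in non-positive curvature \cite{St}, and the
exponential metric increasing property is applied at a midpoint in the standard
proof of the semi-parallelogram law \cite[Section 6.1]{Bha}. Comparing a
Riemannian barycenter with a mean in a tangent space goes back to Karcher
\cite{Ka}; see \cite{Pe} for higher order expansions. Locating a minimizer by
comparison with a quadratic function is a familiar device in asymptotic
statistics \cite{HP}. As in \cite{HL2}, the final limit is taken by a first
order expansion and dominated convergence. For compactly supported measures,
differentiability of moving barycenters was proved on more general manifolds by
Arnaudon and Li \cite[Propositions 2.5 and 2.7]{AL}, starting from the Karcher
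equation.

One motivation for Theorem \ref{T:main} is the \emph{Lie--Trotter formula} for
the barycenter. Let $\mu^t:=I\#_t\mu$. For $X=I$ the theorem and the chain rule
give $t^{-1}\log G(\mu^t)\to\beta'(0)$, and hence the following result
\cite[Corollary 1.3]{HL2}.

\begin{corollary}\label{C:LT}
If $\mu\in\cP^1(\bP_m)$, then
$$
\lim_{t\to0}G(\mu^t)^{1/t}=\exp\int_{\bP_m}\log A\,d\mu(A).
$$
\end{corollary}

An earlier proof of this formula \cite[Theorem 5.7]{HL1} squeezes $G(\mu^t)$
between the harmonic and arithmetic means. It requires a positive power of
$\|A\|_2+\|A^{-1}\|_2$ to be integrable, so it does not cover $\cP^1(\bP_m)$.
A direct proof on $\cP^1(\bP_m)$ is mentioned, but not given, in
\cite[Section 4]{HL2}.

\section{A quadratic inequality for the Cartan barycenter}

For $Z,A\in\bP_m$ put
$$
L_Z(A):=\log Z^{-1/2}AZ^{-1/2}\in\bH_m,
\qquad\text{so that}\quad\|L_Z(A)\|_2=d(Z,A).
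$$
Since $X\#_tA=X^{1/2}e^{tL_X(A)}X^{1/2}$, congruence invariance of $d$ gives
\begin{equation}\label{E:speed}
d(X\#_sA,X\#_tA)=|t-s|\,d(X,A),\qquad s,t\in\bR.
\end{equation}
The \emph{exponential metric increasing property} \cite[Theorem 6.1.4]{Bha}
states that $\|\log A-\log B\|_2\le d(A,B)$ for all $A,B\in\bP_m$; its short
proof is recalled in Section~4\,(1). Applied to $Z^{-1/2}AZ^{-1/2}$ and
$Z^{-1/2}BZ^{-1/2}$, it reads
\begin{equation}\label{E:EMI}
\|L_Z(A)-L_Z(B)\|_2\le d(A,B),\qquad Z,A,B\in\bP_m.
\end{equation}

\begin{lemma}\label{L:quad}
Let $\nu\in\cP^1(\bP_m)$ and $Z,W\in\bP_m$. Then $V:=L_Z(G(\nu))$ satisfies
$$
\|V\|_2^2-2\int_{\bP_m}\<V,L_Z(A)\>\,d\nu(A)
\le\int_{\bP_m}\bigl[d^2(W,A)-d^2(Z,A)\bigr]\,d\nu(A).
$$
\end{lemma}

\begin{proof}
By \eqref{E:EMI}, for every $A\in\bP_m$,
\begin{align*}
\|V\|_2^2-2\<V,L_Z(A)\>&=\|V-L_Z(A)\|_2^2-\|L_Z(A)\|_2^2\\
&\le d^2(G(\nu),A)-d^2(Z,A).
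\end{align*}
Integrate with respect to $\nu$. By the definition \eqref{E:bar}, replacing
$G(\nu)$ by $W$ does not decrease the integral of the last expression.
\end{proof}

\section{Proof of Theorem \ref{T:main}}

\emph{Step 1: Lipschitz continuity.}
Fix $s,t\in\bR$ and let $Z:=\beta(s)\#_{1/2}\beta(t)$. By \eqref{E:mean} we
have $Z\beta(s)^{-1}Z=\beta(t)$, so $Z^{-1/2}\beta(s)Z^{-1/2}$ and
$Z^{-1/2}\beta(t)Z^{-1/2}$ are inverse to each other. Thus
$V:=L_Z(\beta(t))=-L_Z(\beta(s))$. Lemma \ref{L:quad} with $W=Z$, applied to
$X\#_t\mu$ and to $X\#_s\mu$, gives
\begin{align*}
\|V\|_2^2&\le2\int_{\bP_m}\<V,L_Z(X\#_tA)\>\,d\mu(A),\\
\|V\|_2^2&\le-2\int_{\bP_m}\<V,L_Z(X\#_sA)\>\,d\mu(A).
\end{align*}
Average the two inequalities. By the Cauchy--Schwarz inequality, \eqref{E:EMI}
and \eqref{E:speed},
\begin{align*}
\|V\|_2^2&\le\int_{\bP_m}\<V,L_Z(X\#_tA)-L_Z(X\#_sA)\>\,d\mu(A)\\
&\le\|V\|_2\,|t-s|\int_{\bP_m}d(X,A)\,d\mu(A).
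\end{align*}
Both $\beta(s)$ and $\beta(t)$ are at distance $\|V\|_2$ from $Z$, so
\begin{equation}\label{E:Lip}
d(\beta(s),\beta(t))\le2\,|t-s|\int_{\bP_m}d(X,A)\,d\mu(A).
\end{equation}
Hence $\beta$ is Lipschitz for $d$ on all of $\bR$. It is also locally Lipschitz
for the matrix norm, because $V_t:=L_X(\beta(t))$ is Lipschitz in $t$ by
\eqref{E:EMI} and $\beta(t)=X^{1/2}e^{V_t}X^{1/2}$.

\medskip
\emph{Step 2: The derivative at $0$.}
Abbreviate $H=H(A):=L_X(A)$ and set $M:=\int_{\bP_m}H\,d\mu(A)$. For $t\ne0$
apply Lemma \ref{L:quad} with $\nu=X\#_t\mu$, $Z=X$ and
$W=X^{1/2}e^{tM}X^{1/2}$. Since $X\#_tA=X^{1/2}e^{tH}X^{1/2}$, this gives
$$
\|V_t\|_2^2-2t\<V_t,M\>
\le\int_{\bP_m}\bigl[d^2(e^{tM},e^{tH})-t^2\|H\|_2^2\bigr]\,d\mu(A).
$$
Divide by $t^2$ and add the identity
$\|M\|_2^2=\int_{\bP_m}\bigl[\|H\|_2^2-\|H-M\|_2^2\bigr]\,d\mu(A)$ to obtain
\begin{equation}\label{E:key}
\Bigl\|\frac{V_t}{t}-M\Bigr\|_2^2
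\le\int_{\bP_m}\biggl[\frac{d^2(e^{tM},e^{tH})}{t^2}-\|H-M\|_2^2\biggr]\,d\mu(A).
\end{equation}
For each $A$ the integrand tends to $0$ as $t\to0$, because
$$
\log e^{-tM/2}e^{tH}e^{-tM/2}=\log\bigl(I+t(H-M)+O(t^2)\bigr)=t(H-M)+O(t^2).
$$
By the triangle inequality, through $I$ and through $0$ respectively, the
numbers $d(e^{tM},e^{tH})/|t|$ and $\|H-M\|_2$ both lie between
$\bigl|\|H\|_2-\|M\|_2\bigr|$ and $\|H\|_2+\|M\|_2$. Their squares therefore
differ by at most $4\|M\|_2\|H\|_2=4\|M\|_2\,d(X,A)$, which is
$\mu$-integrable. Dominated convergence in \eqref{E:key} now shows that
$V_t=tM+o(t)$. Consequently,
$$
\beta(t)=X^{1/2}e^{V_t}X^{1/2}=X+tX^{1/2}MX^{1/2}+o(t),
$$
which is \eqref{E:deriv}. \qed

\section{Final remarks}

(1)\enspace
The two results quoted in the argument, the exponential metric increasing
property and the fact that $G$ is well defined, are also used in \cite{HL2}.
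Both are elementary, as we now recall.

For the first, we follow the standard proof (cf.\ \cite[Section 6.1]{Bha}).
Write $\gamma(r)=A\#_rB=e^{K(r)}$. For fixed $r$, take an orthonormal eigenbasis
of $K=K(r)$, with eigenvalues $k_i$. Since
$\gamma'=\int_0^1e^{uK}K'e^{(1-u)K}\,du$, we have
$$
(\gamma^{-1/2}\gamma'\gamma^{-1/2})_{ij}
=K'_{ij}\int_{-1/2}^{1/2}\cosh\bigl(u(k_i-k_j)\bigr)\,du .
$$
The integral is at least $1$, so
$\|K'\|_2\le\|\gamma^{-1/2}\gamma'\gamma^{-1/2}\|_2=d(A,B)$. Integration over
$r\in[0,1]$ gives $\|\log A-\log B\|_2\le d(A,B)$.

For the second, take $Y=I$ in \eqref{E:bar}. The function to be minimized is
continuous, and by \eqref{E:EMI} it is at least
$\|\log Z\|_2^2-2\|\log Z\|_2\int_{\bP_m}d(I,A)\,d\mu(A)$. Hence it attains its
minimum. Step 1 with $s=t=1$, applied to any two minimizers, shows that they
coincide.

\medskip
(2)\enspace
The Karcher equation \eqref{E:Karcher} can now be deduced from the results
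above. Keep the notation of Step 2. If $M=0$, then the integrand in
\eqref{E:key} vanishes, and $t=1$ gives $G(\mu)=X$. Conversely, suppose that
$G(\mu)=X$ and let $0<t\le1$. From $d(Z,A)\le d(Z,X\#_tA)+(1-t)d(X,A)$ and the
convexity of the square we get
$$
t\bigl[d^2(Z,A)-d^2(X,A)\bigr]\le d^2(Z,X\#_tA)-d^2(X,X\#_tA).
$$
The left-hand side has a non-negative $\mu$-integral for every $Z$, so
$\beta(t)=X$. Hence $\beta'(0)=0$, and $M=0$ by \eqref{E:deriv}.

Replacing $\mu$ by $X\#_t\mu$ replaces $M$ by $tM$. For each $t\ne0$, the
conditions $X=G(X\#_t\mu)$, $X=G(\mu)$ and $\beta'(0)=0$ are therefore
equivalent. This recovers the fixed point characterization in
\cite[Theorem 3.4]{HL2}.

\medskip
(3)\enspace
The factor $2$ in \eqref{E:Lip} is not optimal: Sturm's contraction theorem
together with \eqref{E:speed} replaces it by $1$. The value of the constant
plays no role in Theorem \ref{T:main}. Hiai and Lim also ask in
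\cite[Section 4]{HL2} about differentiability at every $t\ne0$. That question
is not treated here, since Step 2 relies on the flow collapsing to a point mass
at $t=0$.

\end{document}
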